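# A Cut-Set Theorem for Brownian Microgrid Networks: Storage Planning and Power Sharing Under Line Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of microgrids rely on batteries and power lines to absorb the fluctuations of renewable generation. We study how much storage keeps every battery within range over a horizon $T_f$ with probability $1-\delta\ge 1/2$. Lines are lossless with controllable flows, and net generation is Brownian with arbitrary covariance. For a grid-tied network of $n$ microgrids with zero-mean net generation, let $\Gamma$ be the minimum, over all sets of microgrids, of their total storage times the capacity of the lines leaving them, divided by their variance rate. Let $\tau\le T_f$ be the slowest time constant of the network, $\kappa$ the ratio of its slowest to its fastest time constant, and $\Lambda=\ln(T_f/(\tau\delta))$. We prove that every causal policy needs $\sqrt\Gamma\ge\sqrt\Lambda-3$, and we construct a feedback policy that succeeds once $\sqrt\Gamma\ge\sqrt\Lambda+O(\sqrt{\ln(2n)\ln(2n\kappa)})$. The cuts therefore give the exact leading constant of the storage requirement, with an error that depends only logarithmically on the network size. A perfect forecast replaces $\Gamma$ by $2\Gamma$ in both conditions. The results extend to nonzero means that leave a margin on every cut. For zero-mean islanded networks, we bound the storage needed beyond that of one pooled battery.

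## I. Introduction

Microgrids that run on wind and solar power face a persistent mismatch between generation and demand. A battery moves this mismatch to another time, and a power line moves it to another place. Both are costly, and the value of each depends on how the other is operated. Dey, Khatana, Mani and Salapaka [1] posed the resulting planning task as a chance constraint under Brownian net generation. They treated one microgrid and a pair of identical independent microgrids. For the pair they proposed a bang-bang rule, in which the fuller battery feeds the emptier one at the line limit. Real networks have many unequal microgrids exposed to the same weather, which raises two questions:

(i) For given lines and correlations, which battery capacities meet a reliability target?

(ii) Which real-time power sharing policy meets the target with those capacities?

Earlier work answers these questions in special cases. The two-node tradeoff between storage and transport is developed in [2]. Kanoria et al. [3] analyze one- and two-dimensional lattices with independent generation. They find the decay of the average shortfall up to logarithmic factors in the exponent, and some of their lower bounds rest on a conjecture. In the related problem of graphical allocation, Bansal and Feldheim [4] use a hierarchy of cuts to balance loads within a polylogarithmic factor of a connectivity bound. Okechukwu [5] improves that factor. Their upper bounds concern uniform arrivals and do not identify a leading constant. Exact overflow exponents are known for certain load-sharing and queueing networks [6], [7], but in a limit where the network is held fixed. We know of no earlier result that gives the exact constant, with polylogarithmic dependence on the network size, for arbitrary topology and correlation.

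The contributions of this article are as follows.

1. For grid-tied networks whose mean injections leave a margin on every cut, we show that one cut quantity $\Gamma$ governs the optimal failure probability. The necessary and the sufficient values of $\sqrt\Gamma$ differ by an additive term that does not depend on the horizon or the tolerance (Theorem 1).
2. We construct a feedback policy that attains this bound. It runs the rule of [1] on every line, but feeds that rule only the overflow of a small hierarchical controller.
3. Under the same assumptions, we find the corresponding exponent with perfect forecasts (Theorem 2). For zero-mean islanded networks, we bound the excess over pooled storage (Theorem 3).

The proofs use several existing ideas. The hierarchy comes from Fakcharoenphol, Rao and Talwar [8], through the duality argument of Räcke [9]. Products of hyperbolic cosines along a hierarchy appear in [5]. The link between the drift of the largest load and the optimal exponent appears in [7]. Removing a bad event by an adapted drift of small energy is the idea behind the Föllmer drift [10]. The new steps are a decomposition that separates time scales (Lemma 1) and a coupling of the two controllers that loses nothing in the leading constant (Lemmas 2–4).

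Sections II and III state the model and the problem, and Section IV gives the main result and the policy. Section V treats forecasts and islanded networks, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

## II. System Description

The microgrids form a set $V=\{1,\dots,n\}$, and microgrid $i$ has battery capacity $B_i>0$. A *grid-tied* network also has a node $0$, the main grid, which can supply or absorb any amount of energy. An *islanded* network has no such node. In both cases the nodes are joined by a connected graph of lossless lines.

As in [1], the operator chooses the line flows $P_{ij}=-P_{ji}$, subject only to $|P_{ij}|\le\overline P_{ij}$. We write $(\operatorname{div}P)_i=\sum_jP_{ij}$ for $i\in V$.

The cumulative net generation is $\mu t+\xi(t)$, where $\mu\in\mathbb R^V$ and $\xi$ is a Brownian motion with covariance matrix $\Sigma\neq0$. The stored energy is

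$$X(t)=X(0)+\mu t+\xi(t)-\int_0^t\operatorname{div}P(s)\,ds.\tag{1}$$

## III. Problem Formulation

The network *fails* when some $X_i$ leaves $(0,B_i)$. The planner seeks the least storage for which some policy satisfies

$$\mathbb P[\text{failure during }[0,T_f]]\le\delta.\tag{2}$$

A *causal* policy fixes $X(0)$ and uses flows that are progressively measurable in a filtration for which $\xi$ is a Brownian motion. A *clairvoyant* policy chooses $X(0)$ and the flows after seeing the whole path of $\xi$.

A *cut* is a nonempty set $S\subseteq V$, with $S\ne V$ if the network is islanded. For a vector $y$, put $y(S)=\sum_{i\in S}y_i$. Let $C(S)$ be the capacity of the lines with exactly one end in $S$, and let $\sigma^2(S)=\mathbf 1_S^\top\Sigma\mathbf 1_S$. Until Section V-B we assume the following.

**(A1)** The network is grid-tied, or it is a *balanced island*, meaning that it is islanded with $\mu(V)=\sigma(V)=0$.

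**(A2)** For some $\eta\in(0,1]$, every cut satisfies $|\mu(S)|\le(1-\eta)C(S)$. When $\mu=0$ we take $\eta=1$.

Define

$$\tau=\max_{S}\frac{B(S)}{C(S)},\qquad \kappa=\tau\max_i\frac{C(\{i\})}{B_i},\qquad \ell=\sqrt{\frac{\ln(2n)\ln(2n\kappa)}{\eta}},$$

where $S$ ranges over cuts. Since $C$ is subadditive, every cut satisfies

$$1/\tau\le C(S)/B(S)\le\kappa/\tau.\tag{3}$$

The ratio $\kappa$ does not change when all batteries, or all lines, are scaled by a common factor.

## IV. Solution Methodology

### A. Analysis of the chance constraint

Suppose the batteries hold $x$, where $0\le x\le B$. A cut $S$ then has headroom $B(S)-x(S)$ and can shed energy at net rate at most $C(S)-\mu(S)$. It also has reserve $x(S)$ and can gain energy at net rate at most $C(S)+\mu(S)$. Define

$$\Gamma(x)=\min_{S:\,\sigma(S)>0}\frac{2\min\big\{(B(S)-x(S))(C(S)-\mu(S)),\ x(S)(C(S)+\mu(S))\big\}}{\sigma^2(S)},\tag{4}$$

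and let $\Gamma=\max_{0\le x\le B}\Gamma(x)$. Bounding the inner minimum by the geometric mean gives

$$\Gamma(x)\,\sigma^2(S)\le B(S)C(S)\quad\text{for every cut }S.\tag{5}$$

For $\mu=0$, half charge is therefore a maximizer, and

$$\Gamma=\min_{S:\,\sigma(S)>0}\frac{B(S)\,C(S)}{\sigma^2(S)}.$$

Let $Q$ denote the standard normal tail function.

**Proposition 1.** *Under (A1) and (A2), every causal policy fails during $[0,T_f]$ with probability at least*

$$1-\big(1-Q(\sqrt{2\Gamma})\big)^{\lfloor\eta T_f/\tau\rfloor}.\tag{6}$$

*Proof.* See Appendix A.

### B. Battery capacity determination

Proposition 1 considers one cut at a time. There are exponentially many cuts, and they compete for the same lines and batteries. Our main result shows that a single causal policy serves all of them with little loss.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Under (A1) and (A2), some causal policy fails during $[0,T_f]$, for every $T_f>0$, with probability at most*

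$$(1+T_f/\tau)\exp\big(-\Gamma+K\ell\sqrt\Gamma\big).\tag{7}$$

*Suppose further that $T_f\ge\tau/\eta$ and $0<\delta\le1/2$, and put $\Lambda=\ln(T_f/(\tau\delta))$. Then a causal policy satisfying (2) exists*

$$\text{only if}\quad\sqrt\Gamma\ge\sqrt\Lambda-3/\sqrt\eta,\qquad\text{and whenever}\quad\sqrt\Gamma\ge\sqrt\Lambda+(K+2)\ell.\tag{8}$$

*Proof.* See Appendix F.

The two thresholds for $\Gamma$ have ratio tending to one whenever $\ell^2=o(\Lambda)$, even if the network grows. For a fixed network, the theorem reduces the sizing and placement of storage to a linear program.

**Corollary 1.** *Fix the lines, $\mu$, $\Sigma$ and $\delta\in(0,1/2]$, and assume (A1) and (A2). Let $b^*$ be the minimum of $B(V)$ over $0\le x\le B$, subject to*

$$2(B(S)-x(S))(C(S)-\mu(S))\ge\sigma^2(S),\qquad 2x(S)(C(S)+\mu(S))\ge\sigma^2(S)$$

*for all cuts $S$. As $T_f\to\infty$, the infimum of the total storage with which a causal policy satisfies (2) is $(1+o(1))\,b^*\ln T_f$.*

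*Proof.* Let $B^\circ$ be a minimizer and fix $a>0$. The design $B=(1+a)(B^\circ+a\mathbf 1)\ln T_f$ has $\Gamma\ge(1+a)\ln T_f$, a fixed $\kappa$, and $\tau$ proportional to $\ln T_f$. By (8) it suffices for large $T_f$.

Conversely, a feasible design with $B(V)=O(\ln T_f)$ has $\tau=O(\ln T_f)$, so (8) gives $\Gamma\ge(1-o(1))\ln T_f$. The vector $B/\Gamma$ is feasible for the linear program, so $B(V)\ge b^*\Gamma$. ∎

### C. Power transfer policy determination

The policy has two parts. Ordinary fluctuations are booked to scalar *accounts*, which together use only a small fraction of the batteries and lines. When the accounts approach their limit, part of the input is diverted to the remaining capacity, which is operated by the bang-bang rule.

**Lemma 1.** *Let $m=\lceil\log_2(4\kappa)\rceil$ and $A=K_1\ln(2n)$, where $K_1\ge2$ is a suitable absolute constant. There is a finite family of accounts $a$, each with a cut $S_a$, a class $k_a\in\{0,\dots,m\}$ and a flow $g_a$ with $p_a:=\operatorname{div}g_a\ne0$, such that:*

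*(a) $C(S_a)/B(S_a)\le2^{k_a}/\tau$ for every $a$;*

*(b) $y=\sum_ap_a\,y(S_a)/B(S_a)$ for every $y\in\mathbb R^V$, where $y(V)=0$ is required in the islanded case;*

*(c) $\sum_{a:\,k_a=k}|p_a(i)|\le15B_i$ for every microgrid $i$ and class $k$;*

*(d) $\sum_a(2^{k_a}/\tau)\,|g_a(e)|\le A\overline P_e$ for every line $e$.*

*Proof.* See Appendix B.

Fix a charge vector $x$ with $\Gamma_x:=\Gamma(x)>0$, and set

$$L=\ln(16^{m+1}n),\quad \varepsilon=\sqrt{\frac{360AL}{\eta\Gamma_x}},\quad \beta=\frac{\varepsilon}{30L},\quad \lambda_k=\frac{12\cdot2^k}{\tau\beta^2\Gamma_x},\quad\theta=(1-5\varepsilon)\Gamma_x.$$

In this subsection we assume $\varepsilon\le1/7$. The other case is trivial and is handled in Appendix F. Put

$$u_i=(1-2\varepsilon)(B_i-x_i)+\tfrac{\varepsilon}{2}B_i,\qquad l_i=(1-2\varepsilon)x_i+\tfrac{\varepsilon}{2}B_i,$$

so that $u_i+l_i+\varepsilon B_i=B_i$.

The controller keeps account balances $\zeta_a$ and an overflow vector $z\in\mathbb R^V$, all starting at zero. The relative overflow is $s_i=z_i/u_i$ if $z_i\ge0$, and $s_i=z_i/l_i$ otherwise. At the main grid, $s_0=0$. The dynamics are

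$$d\zeta_a=\frac{d\xi(S_a)-h(S_a)\,dt}{\beta B(S_a)}-\lambda_{k_a}\tanh(\zeta_a)\,dt,\tag{9}$$

$$\dot z=\mu+h-\operatorname{div}P^z,\qquad P^z_{ij}\in(1-\varepsilon\eta)\overline P_{ij}\operatorname{Sgn}(s_i-s_j),\tag{10}$$

where $\operatorname{Sgn}(0)=[-1,1]$ and $h$ is the diverted power, defined below. The physical flow is

$$P=P^z+\beta\sum_a\lambda_{k_a}\tanh(\zeta_a)\,g_a.\tag{11}$$

By Lemma 1(d), the last term uses at most a fraction $12A/(\beta\Gamma_x)=\varepsilon\eta$ of each line. Thus $P$ respects the line limits.

To define $h$, let $w_{ia}=|p_a(i)|/(15B_i)$ and

$$H_{ik}=1+\sum_{a:\,k_a=k}w_{ia}(\cosh\zeta_a-1),\qquad\Psi=\frac1{8n}\sum_{i\in V}\sum_{J=0}^m8^{-J}\prod_{k=0}^JH_{ik}.$$

On the set $\{\Psi<1\}$, put

$$U=-\frac{\ln(1-\Psi)}{\varepsilon},\qquad q=\sum_a\frac{\partial U}{\partial\zeta_a}\,\frac{\mathbf 1_{S_a}}{\beta B(S_a)},\qquad h=\Sigma q,\qquad v=q^\top\Sigma q.$$

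By Cauchy–Schwarz,

$$|h(S)|\le\sigma(S)\sqrt v\quad\text{for all }S\subseteq V.\tag{12}$$

In particular, $h(V)=0$ on a balanced island. Start the batteries at $X_i(0)=l_i+\varepsilon B_i/2$. Lemma 1(b) then shows that (1) is solved by

$$X_i=l_i+\tfrac\varepsilon2B_i+\beta\sum_ap_a(i)\zeta_a+z_i.\tag{13}$$

The next lemma controls the accounts. Let $\mathcal L$ be the generator of (9) with the term in $h$ removed.

**Lemma 2.** *If $\Psi<1$, then $|\beta\sum_ap_a(i)\zeta_a|<\varepsilon B_i/2$ for all $i$. Moreover, $\Psi(0)\le1/7$ and $\mathcal L\Psi\le\frac{\lambda_0}{4}(\frac12-\Psi)$.*

*Proof.* See Appendix C.

The overflow is controlled by a single scalar, regardless of the number of cuts. Define

$$\phi(t)=\frac{1-\varepsilon}{2}v(t)-\frac{\theta\varepsilon\eta}{\tau},\qquad D(t)=\max_{0\le t'\le t}\int_{t'}^t\phi.$$

**Lemma 3.** *Let $h$ and $v\ge0$ be any continuous functions of time satisfying (12). Then (10), with $z(0)=0$, has a unique solution $z$, and the flow $P^z$ can be chosen causally. This solution satisfies $\theta\max_i|s_i(t)|\le D(t)$.*

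*Proof.* See Appendix D.

Since every $p_a\ne0$, the sublevel sets of $U$ are compact. The coefficients of (9) are smooth on $\{\Psi<1\}$. Hence (9) has a unique strong solution up to each time

$$T_y=\inf\{t:U(\zeta(t))+D(t)\ge y\}.$$

**Lemma 4.** *For every $y\ge\theta$, we have $\mathbb P[T_y\le T_f]\le(1+T_f/\tau)\,e^{2\varepsilon\Gamma_x-y}$.*

*Proof.* See Appendix E.

The policy of Theorem 1 takes $x$ to maximize (4). It applies (11) until $T_\theta$ and uses zero flows afterwards. It depends on neither $T_f$ nor $\delta$.

### D. Optimality gap

The term $\ell$ in (8) cannot be replaced by a constant. Take $n\ge2$ independent zero-mean microgrids, each joined only to the main grid, with $B_i\overline P_{i0}/\Sigma_{ii}=\Gamma$ for all $i$. Let $B_i/\overline P_{i0}$ equal $\tau$ for one of them and $\tau/\kappa$ for the others, where $\kappa$ is an integer. Choose $T_f=\tau$ and $\delta=1/2$, so that $\Lambda=\ln2$.

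Applying the argument of Appendix A to each of the latter microgrids bounds the survival probability by $(1-Q(\sqrt{2\Gamma}))^{(n-1)\kappa}$. With the normal tail bound used in Appendix F, condition (2) forces

$$\sqrt\Gamma\ge\sqrt{\ln((n-1)\kappa)}-2.$$

Thus, for $\mu=0$, the additive term in (8) is optimal up to a factor $O(\sqrt{\ln(2n)})$. We do not determine its exact order. The constant $K$ from our proof is large and has not been optimized.

## V. Battery Sizing with Perfect Forecasts and for Islanded Networks

### A. Perfect forecasts

**Theorem 2.** *Under (A1) and (A2), Proposition 1 and Theorem 1 hold for clairvoyant policies with $\Gamma$ replaced by*

$$\Gamma^{\rm cl}=2\Gamma(B/2)=\min_{S:\,\sigma(S)>0}\frac{2B(S)\,(C(S)-|\mu(S)|)}{\sigma^2(S)}.$$

*Proof.* See Appendix G.

We always have $\Gamma^{\rm cl}\le2\Gamma$, with equality when $\mu=0$. In the limit of Corollary 1 with $\mu=0$, a perfect forecast therefore saves exactly half of the storage, for every topology and covariance.

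### B. Islanded networks

Consider an islanded network with $n\ge2$, $\mu=0$ and $\sigma(V)>0$, which includes the setting of [1]. Let $B=N\pi$, where $\pi$ is a fixed positive probability vector. Let $N^*$ be the infimum of the total capacities $N$ with which a causal policy satisfies (2). Let $N_0(\delta)$ be the corresponding capacity of a single battery driven by $\xi(V)$.

The imbalance $\tilde\xi=\xi-\pi\,\xi(V)$ sums to zero, and we assume it is not identically zero. Write $\tilde\sigma^2(S)$ for its variance rates, and put

$$\gamma=\min_{S:\,\tilde\sigma(S)>0}\frac{\pi(S)C(S)}{\tilde\sigma^2(S)},\qquad\tau_1=\max_S\frac{\pi(S)}{C(S)}.$$

**Theorem 3.** *For such a network and all $0<\delta'<\delta<1$,*

$$N_0(\delta)\le N^*\le N_0(\delta-\delta')+\frac1\gamma\left(\sqrt{\ln\frac{1+\gamma T_f/\tau_1}{\delta'}}+K\ell\right)^2.$$

*Proof.* No flow changes $X(V)$, which gives the lower bound.

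For the upper bound, call the last term $N_1$. Split battery $i$ into parts of sizes $\pi_iN_0(\delta-\delta')$ and $\pi_iN_1$. The first parts hold the shares $\pi_i$ of the single pooled battery. They need no flows and fail with probability at most $\delta-\delta'$.

The second parts are driven by $\tilde\xi$. They form a balanced island with $\Gamma=\gamma N_1\ge1$ and $\tau=N_1\tau_1\ge\tau_1/\gamma$. Since $\Gamma-K\ell\sqrt\Gamma\ge(\sqrt\Gamma-K\ell)^2$, the bound (7) is at most $\delta'$. A union bound completes the proof. ∎

Now fix the network and multiply all line capacities by $c=c(T_f)$. The excess term is $O(\ln(2+c^2T_f)/c)$, while $N_0$ is proportional to $\sqrt{T_f}$ and continuous in $\delta$. Hence $N^*/N_0(\delta)\to1$ whenever $c\sqrt{T_f}\to\infty$. The full-pooling result of [2] concerns two independent nodes with $c$ of order $T_f^{-1/2+a}$ for some $a>0$.

## VI. Examples

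Consider identical zero-mean microgrids in a grid-tied network, each with capacity $b$ and variance rate $\sigma^2$. If every pair has correlation $\rho\in[0,1]$, then

$$\Gamma=\frac{b}{\sigma^2}\min_S\frac{C(S)}{1+\rho(|S|-1)}.$$

For independent generation, the leading storage term depends on the network only through its minimum cut. For perfectly correlated generation, it depends on the edge expansion $\min_SC(S)/|S|$.

Next, take a chain fed at one end, with line limits $\overline P$ and $\rho=0$. Here $\Gamma=b\overline P/\sigma^2$ and $\kappa\le2n$. If $T_f/(\tau\delta)$ is polynomial in $n$, Theorem 1 shows that $\Gamma=O(\ln^2n)$ suffices.

Compare this with applying the bang-bang rule directly to the battery levels. The deviations $y_i$ from half charge, with $y_0=0$, then have stationary density proportional to $\exp(-2\overline P\sigma^{-2}\sum_i|y_i-y_{i-1}|)$. So $y_n$ is a sum of $n$ independent Laplace variables, and keeping it in range even half of the time requires $\Gamma$ of order $\sqrt n$. The accounts remove this polynomial loss. A similar loss for local rules in graphical allocation is proved in [11].

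## VII. Conclusion

For grid-tied Brownian networks with controllable lossless lines and a margin on every cut, the reliability exponent is determined to leading order by the cuts. The error depends only logarithmically on the number of microgrids and the spread of their time constants. The exponent is attained by the two-microgrid bang-bang rule, supported by a hierarchical controller whose share of the equipment vanishes as $\Gamma/\ell^2$ grows. The exact order of the error term remains open. Line losses and flows constrained by Kirchhoff's voltage law are outside the model.

## Appendix A: Proof of Proposition 1

Let $t$ be a multiple of $\tau/\eta$, and condition on the past up to $t$ with no failure so far. Choose a cut $S$ and one of the two products attaining $\Gamma(X(t))$. Suppose it is the first product, the other case being symmetric.

Put $d=B(S)-\sum_{i\in S}X_i(t)>0$ and $r=C(S)-\mu(S)$. Then $2dr/\sigma^2(S)\le\Gamma$ and $d/r\le\tau/\eta$.

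During $[t,t+d/r]$, the mean injection and the flows together lower the energy in $S$ by at most $d$. A failure therefore occurs if $\xi(S)$ increases by at least $2d$ over this interval. This has conditional probability

$$Q\big(2\sqrt{dr}/\sigma(S)\big)\ge Q(\sqrt{2\Gamma}).$$

Iterating over the $\lfloor\eta T_f/\tau\rfloor$ intervals gives (6). ∎

## Appendix B: Proof of Lemma 1

We allow $p_a=0$ during the construction and discard such accounts at the end.

**Reduction to line prices.** Families satisfying (a)–(c) can be mixed: multiply their flows by convex weights and take the union. Their load vectors

$$y_e=\sum_a\frac{2^{k_a}|g_a(e)|}{\tau\overline P_e}$$

therefore form a convex set. We will show that, for any line lengths $d_e>0$, some family satisfies

$$\sum_ed_e\overline P_ey_e\le\frac A2\sum_ed_e\overline P_e.\tag{14}$$

This implies (d). Otherwise, separation gives a nonzero $\omega\ge0$ with $\omega\cdot y\ge A\sum_e\omega_e$ for every load vector $y$. Choose a positive $\omega'\ge\omega$ with $\sum_e\omega'_e<2\sum_e\omega_e$. Then (14) with $d_e=\omega'_e/\overline P_e$ is a contradiction.

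**The hierarchy.** We use the theorem of [8] in the following form. There are partitions $\mathcal P_j$, $j\in\mathbb Z$, of the nodes, each refining the next, such that the cells of $\mathcal P_j$ have diameter at most $2^j$ in the shortest-path metric and

$$W:=\sum_j2^jC(\mathcal P_j)\le K_0\ln(2n)\sum_ed_e\overline P_e.$$

Here $K_0$ is absolute, and $C(\mathcal P_j)$ is the capacity of the lines joining different cells. The cited theorem bounds the expected contribution of each line under a random hierarchy, and we sum over lines and fix one outcome.

Cells at different levels are regarded as distinct. In a grid-tied network, the *top cells* are those that avoid node $0$ and whose parent contains it. In an islanded network, the only top cell is $V$, taken at the lowest level where the partition is trivial.

For a top cell or a descendant $G$ of one, at level $j(G)$, define

$$\omega(G)=\frac1{B(G)}\sum_{S\in\mathcal P_{j(G)-1},\ S\subseteq G}C(S),\qquad r(G)=\omega(G)+\tfrac32\,r(\text{parent of }G),$$

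omitting the last term for top cells. By (3), $1/\tau\le\omega(G)\le\kappa/\tau$. By subadditivity, $\omega(G)\ge C(G)/B(G)$.

Along each descending chain, stop at the first $G$ with $r(G)\ge\kappa/\tau$. Replace its descendants by its singletons, which become leaves. This gives a finite forest, and every non-leaf has $r(G)\le\frac52\kappa/\tau$.

**The accounts.** Give each child $S$ of a non-leaf $G$ an account with cut $S$ and rate

$$\nu(S)=C(S)/B(S)+r(G).$$

Its flow sends $B_iB_{i'}/B(G)$ from each $i\in S$ to each $i'\in G$ along a shortest path. Thus

$$p_S(i)=B_i\Big(\mathbf 1_S(i)-\frac{B(S)}{B(G)}\mathbf 1_G(i)\Big).\tag{15}$$

In the grid-tied case, each top cell $S$ also receives an account. Its rate is $\nu(S)=C(S)/B(S)$, and its flow sends $B_i$ from each $i\in S$ to node $0$ along a shortest path.

All rates lie in $[1/\tau,4\kappa/\tau]$. Assign class $k$ when $2^{k-1}<\tau\nu(S)\le2^k$, which gives (a). In the sum in (b), the second terms of (15) for the children of $G$ cancel the first term for $G$. For $G=V$ on an island they vanish, because $y(V)=0$. Only the leaves remain, and this gives (b).

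Every non-leaf $G$ satisfies

$$\sum_{S\text{ child of }G}B(S)\nu(S)\le2B(G)r(G).\tag{16}$$

If the children are original cells, this follows from $\omega(G)\le r(G)$. If they are leaves, it follows from (3) and $\kappa/\tau\le r(G)$.

**Proof of (c).** Let $S_1,S_2,\dots$ be the descending chain of accounts whose cuts contain $i$. Wherever the terms are defined,

$$\nu(S_t)\le r(S_t)\le\nu(S_{t+1}),\qquad r(S_{t+1})\ge\tfrac32r(S_t).$$

Hence $\nu(S_{t+3})\ge\frac94\nu(S_t)$, and at most three of these accounts have class $k$. The first terms of (15), together with any top account, contribute at most $3B_i$.

Now take a non-leaf $G$ containing $i$. It has children of class $k$ only if $\tau r(G)\le2^k$. By (16), these children hold at most a fraction $4\tau r(G)/2^k$ of $B(G)$. Since $r$ grows by a factor of at least $3/2$ along the chain, these fractions sum to at most $12$. This proves (c).

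**Proof of (14).** Let $Z=\sum_G2^{j(G)}B(G)r(G)$, summed over non-leaves. Each line is counted at most twice among the cells of one level. The recursion for $r$ therefore gives

$$Z\le\sum_G2^{j(G)}B(G)\omega(G)+\tfrac34Z\le4W+\tfrac34Z,$$

so $Z\le16W$.

The flow of a child $S$ of $G$ has $\sum_ed_e|g_S(e)|\le2^{j(G)}B(S)$. By (16), these flows, weighted by their rates, cost at most $2Z$. Top accounts cost at most $\sum_S2^{j(S)+1}C(S)\le4W$. Rounding rates up to $2^k/\tau$ at most doubles the total, which is then at most $72W$. Thus (14) holds with $K_1=\max\{2,144K_0\}$. ∎

## Appendix C: Proof of Lemma 2

Fix $i$. Independently for each class $k$, select account $a$ of that class with probability $w_{ia}$. With the remaining probability, select a dummy account whose balance is identically zero. Lemma 1(c) makes this possible. If $\zeta_{(k)}$ is the selected balance, then $H_{ik}$ is the mean of $\cosh\zeta_{(k)}$ over the selection.

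Jensen's inequality gives $H_{ik}\ge\frac12\exp(\sum_{a:\,k_a=k}w_{ia}|\zeta_a|)$. If $\Psi<1$, then $\prod_{k=0}^mH_{ik}<8^{m+1}n$, and so $\sum_aw_{ia}|\zeta_a|<L$. Therefore

$$\Big|\beta\sum_ap_a(i)\zeta_a\Big|<15\beta LB_i=\varepsilon B_i/2.$$

Also, $\Psi(0)\le\frac18\cdot\frac87=\frac17$.

By (5) and Lemma 1(a), the noise of an account of class $k$ has variance rate

$$\frac{\sigma^2(S_a)}{\beta^2B(S_a)^2}\le\frac{2^k}{\tau\beta^2\Gamma_x}=\frac{\lambda_k}{12}.$$

Fix a selection, and put $F_J=\prod_{k\le J}\cosh\zeta_{(k)}$, with $F_{-1}=1$. Every second derivative of $F_J$ is at most $F_J$ in absolute value. Whatever the correlations, the second-order part of $\mathcal LF_J$ is therefore at most

$$\frac{F_J}{2}\Big(\sum_{k\le J}\sqrt{\lambda_k/12}\Big)^2\le\frac{\lambda_JF_J}{24(1-2^{-1/2})^2}\le\frac{\lambda_JF_J}{2}.$$

The first-order part is

$$-F_J\sum_{k\le J}\lambda_k\tanh^2\zeta_{(k)}\le-\lambda_JF_J+\frac{\lambda_JF_J}{\cosh^2\zeta_{(J)}}\le-\lambda_JF_J+\lambda_JF_{J-1}.$$

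Thus $\mathcal LF_J\le\lambda_J(F_{J-1}-F_J/2)$. Since $8^{-J-1}\lambda_{J+1}=8^{-J}\lambda_J/4$, summing over $J$ gives

$$\mathcal L\sum_J8^{-J}F_J\le\lambda_0-\frac14\sum_J8^{-J}\lambda_JF_J\le\frac{\lambda_0}4\Big(4-\sum_J8^{-J}F_J\Big).$$

Average over the selection, sum over $i$, and divide by $8n$. ∎

## Appendix D: Proof of Lemma 3

**Well-posedness.** A differential inclusion whose right side is bounded and upper semicontinuous, with nonempty compact convex values, has a Lipschitz solution [12, §7]. This applies to (10) on every compact time interval.

Let $z$ and $z'$ solve (10) with inputs $h$ and $h'$. Put $\chi_i=\operatorname{sign}(z_i-z_i')=\operatorname{sign}(s_i-s_i')$ and $\chi_0=0$. Almost everywhere,

$$\frac d{dt}\|z-z'\|_1=\chi\cdot(h-h')-\sum_{\{i,j\}}(\chi_i-\chi_j)(P^z_{ij}-P^{z'}_{ij}).$$

If $\chi_i>\chi_j$, then $s_i-s_j>s_i'-s_j'$, and so $P^z_{ij}\ge P^{z'}_{ij}$. Every term in the last sum is thus nonnegative, and

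$$\|z(t)-z'(t)\|_1\le\int_0^t\|h-h'\|_1.$$

Hence $z(t)$ is unique and depends continuously on the past input. For $P^z(t)$, take the flow of least Euclidean norm that satisfies (10) with the left derivative of $z$. On the null set of times where none exists, take zero. This choice is measurable and causal.

**The bound.** Put $M=\max_i|s_i|$. Consider a time at which $M>0$, equation (10) holds, and $M$ is differentiable. Suppose $S=\{i:s_i=M\}$ is nonempty. The case $s_i=-M$ is symmetric, with $l$ in place of $u$.

The set $S$ is a cut, because $z(V)=0$ on a balanced island. For $i\in S$, the nonnegative function $M-s_i$ vanishes at this time, so $\dot s_i=\dot M$. Every line leaving $S$ carries the largest outward flow allowed in (10). With $r=C(S)-\mu(S)\ge\eta C(S)$, we obtain

$$u(S)\dot M=\mu(S)+h(S)-(1-\varepsilon\eta)C(S)\le\sigma(S)\sqrt v-(1-\varepsilon)r.$$

By (4), $\sigma^2(S)\le2u(S)r/((1-2\varepsilon)\Gamma_x)$. Hence

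$$\sigma(S)\sqrt v\le(1-2\varepsilon)r+\frac{\sigma^2(S)\,v}{4(1-2\varepsilon)r}\le(1-2\varepsilon)r+\frac{u(S)\,v}{2(1-2\varepsilon)^2\Gamma_x}.$$

We also have $r/u(S)\ge\eta/\tau$ and $\theta\le(1-\varepsilon)(1-2\varepsilon)^2\Gamma_x$. It follows that $\theta\dot M\le\phi$ almost everywhere on $\{M>0\}$. Integrating from the last zero of $M$ gives $\theta M(t)\le D(t)$. ∎

## Appendix E: Proof of Lemma 4

Itô's formula and $h=\Sigma q$ give

$$dU=\Big(\frac{\mathcal L\Psi}{\varepsilon(1-\Psi)}+\frac\varepsilon2v-v\Big)dt+q^\top d\xi.$$

The process $D$ is absolutely continuous, with $\dot D=\phi\,\mathbf 1_{\{D>0\}}$ almost everywhere. Put $R=U+D$. The drift of $e^R$, divided by $e^R$, equals

$$\frac{\mathcal L\Psi}{\varepsilon(1-\Psi)}-\frac{1-\varepsilon}2v+\phi\,\mathbf 1_{\{D>0\}}.$$

The terms in $v$ cancel when $D>0$ and are nonpositive when $D=0$. By Lemma 2, the expression is therefore at most

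$$\frac{\lambda_0}{8\varepsilon}\mathbf 1_{\{\Psi\le1/2\}}-\frac{\theta\varepsilon\eta}{\tau}\mathbf 1_{\{D>0\}}.$$

Our parameters give $\lambda_0=30L\eta/(A\tau)$ and $\theta\varepsilon^2\ge\frac27\cdot360AL$. Since $A\ge1$,

$$\frac{\lambda_0}{8\varepsilon}\le\frac{\theta\varepsilon\eta}{\tau}\le\frac{\varepsilon\Gamma_x}{\tau}.$$

The drift can thus be positive only when $D=0$ and $\Psi\le1/2$. In that case $e^R\le2^{1/\varepsilon}$, and this bound also holds at time zero.

Since $\varepsilon^2\Gamma_x\ge1$, we have $2^{1/\varepsilon}\le e^{\varepsilon\Gamma_x}<e^\theta$, so $R(0)<y$. Up to $T_y$, the integrand of the stochastic integral is bounded. Optional stopping gives

$$e^y\,\mathbb P[T_y\le T_f]\le\mathbb E\,e^{R(T_y\wedge T_f)}\le e^{\varepsilon\Gamma_x}\Big(1+\frac{\varepsilon\Gamma_xT_f}\tau\Big)\le e^{2\varepsilon\Gamma_x}\Big(1+\frac{T_f}\tau\Big).\qquad∎$$

## Appendix F: Proof of Theorem 1

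We have $L\le16\ln(2n\kappa)$. Set $K=10\sqrt{5760K_1}$, so that

$$K\ell\sqrt{\Gamma_x}\ge10\,\varepsilon\Gamma_x.\tag{17}$$

Choose $x$ with $\Gamma_x=\Gamma$. If $\varepsilon>1/7$, the bound (7) exceeds one and any policy will do. Otherwise, use the policy of Section IV-C.

For $t\le T_\theta$ we have $\Psi<1$, and also $D<\theta$ because $U>0$. Lemma 3 gives $-l_i<z_i<u_i$. Lemma 2 and (13) then give $0<X_i<B_i$. A failure by time $T_f$ thus requires $T_\theta\le T_f$. By Lemma 4, this has probability at most $(1+T_f/\tau)e^{-(1-7\varepsilon)\Gamma}$. Together with (17), this proves (7).

Under the sufficient condition in (8),

$$\Gamma-K\ell\sqrt\Gamma\ge(\sqrt\Lambda+2\ell)^2\ge\Lambda+\ln2.$$

Since $1+T_f/\tau\le2T_f/\tau$, the bound (7) is at most $\delta$.

For necessity, combine (2) and (6) with $-\ln(1-\delta)\le2\delta$ and $\lfloor\eta T_f/\tau\rfloor\ge\eta T_f/(2\tau)$. This gives $Q(\sqrt{2\Gamma})\le4e^{-\Lambda}/\eta$. For $y\ge0$ we have $Q(y)\ge e^{-(y+1)^2/2}/\sqrt{2\pi}$, so

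$$(\sqrt\Gamma+2^{-1/2})^2\ge\Lambda-\ln(11/\eta).$$

Finally, $2^{-1/2}+\sqrt{\ln(11/\eta)}\le3/\sqrt\eta$, which yields the necessary condition. ∎

## Appendix G: Proof of Theorem 2

**Lower bound.** Let $S$ attain $\Gamma^{\rm cl}$, and put $r=C(S)-|\mu(S)|$. Consider an interval of length $B(S)/r\le\tau/\eta$. Suppose $\xi(S)$ changes over this interval by at least $2B(S)$ in the direction of $\mu(S)$, taken to be upward if $\mu(S)=0$. Then the energy in $S$ changes by at least $B(S)$, so every policy fails. This event has probability $Q(\sqrt{2\Gamma^{\rm cl}})$, independently on disjoint intervals. This gives (6) with $\Gamma^{\rm cl}$.

**Upper bound.** Take $x=B/2$, so that $u=l$ and $\Gamma^{\rm cl}=2\Gamma_x$. If $\varepsilon>1/7$, the claimed bound exceeds one by (17), since $10\sqrt2/7>2$. Otherwise, run (9) and work on the event $T_{2\theta}>T_f$. Off this event, use any schedule.

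Let $z^+$ solve (10) with input $h(t)$, and let $\hat z$ solve it with input $h(T_f-t)$. Put

$$z^-(t)=-\hat z(T_f-t),\qquad z=\tfrac12(z^++z^-).$$

Each of $z^+$ and $z^-$ satisfies $\dot z=\mu+h-\operatorname{div}P^z$ for a flow bounded by $(1-\varepsilon\eta)\overline P$. So does their average $z$. Use the averaged flow in (11), and take the initial charge from (13). Then (13) solves (1).

Fix $t$. Lemma 3, applied in both time directions, gives times $t'\le t\le t''\le T_f$ such that

$$\theta\max_i\frac{|z_i(t)|}{u_i}\le\frac12\int_{t'}^t\phi+\frac12\int_t^{t''}\phi\le\frac12D(t'')<\theta.$$

By Lemma 2, no failure occurs on this event. Lemma 4 with $y=2\theta$ bounds the failure probability by

$$(1+T_f/\tau)\exp(-\Gamma^{\rm cl}+12\varepsilon\Gamma_x).$$

By (17), $12\varepsilon\Gamma_x\le K\ell\sqrt{\Gamma^{\rm cl}}$. This proves (7) with $\Gamma^{\rm cl}$, and (8) follows as in Appendix F. ∎
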